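\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\numberwithin{equation}{section}

\begin{document}

\title[The reach of $\ell_1$ tail minimization]{How many supports can $t$ steps of $\ell_1$ tail minimization reach?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lai, Li and Mondo observed that $\ell_1$ tail minimization can recover $s$-sparse vectors from $m$ measurements when $m/2<s<m$. We determine how far $t$ steps of this algorithm can go when the real $m\times N$ sensing matrix may be chosen freely. Fix $t$, and let $m\to\infty$, $N/m\to\infty$ and $s/m\to\rho\in(0,1)$. If $\rho>t/(t+1)$, then for every matrix only a vanishing fraction of the supports carry any recovered vector. If $\rho<t/(t+1)$, a weighted Vandermonde matrix succeeds with probability tending to one on random nonnegative vectors that are multiplied by fixed, rapidly decreasing gains on $t$ blocks of coordinates. For fixed $s<m$ and $t$, the largest number of supports that can be reached has order $N^{\min(s,\kappa)}$, where $\kappa=\lfloor m/2\rfloor+(t-1)\lfloor (m-s)/2\rfloor$. We also answer the question of Lai, Li and Mondo on the failure of complex basis pursuit.
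\end{abstract}
\maketitle

\section{Introduction}

In compressed sensing one observes $b=Ax$, where $A$ is an $m\times N$ matrix with $m<N$, and tries to find the vector $x$, which has only $s<m$ nonzero entries. The standard method is \emph{basis pursuit}, the case $T=\emptyset$ of the problem
\begin{equation}\label{tail}
(\ell_{1,T}):\qquad \min_z\ \|z_{T^c}\|_1\quad\text{subject to}\quad Az=b.
\end{equation}
We refer to \cite{FR} for background. Matrices and vectors are real until Section 4.

Suppose that $A$ has \emph{full spark}, that is, any $m$ of its columns are independent. Lai, Li and Mondo \cite{LLM} proved that $b$ then determines almost every vector of every $s$-sparse coordinate plane. They also proved that for $s>m/2$ basis pursuit fails on a set of infinite measure in some plane. For the range $m/2<s<m$, which they call spark-level sparsity, they reported successful experiments with the following procedure.

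\medskip
\noindent\textbf{Tail minimization algorithm.} Put $T_0=\emptyset$. For $i=1,2,\dots$:
\begin{enumerate}
\item Let $x^i$ be a solution of $(\ell_{1,T_{i-1}})$.
\item Let $T_i$ index $s$ entries of $x^i$ of largest absolute value.
\end{enumerate}

\medskip
We say that $x$ is \emph{recovered in $t$ steps} if $x^t=x$ however the solutions are chosen and the ties are broken. For $t=1$ this is the usual requirement that $x$ be the unique solution of basis pursuit.

\subsection*{Earlier work}
The algorithm is close to the iterative support detection of Wang and Yin \cite{WY}, who identified rapidly decaying entries as the favorable case. Huang and Li \cite{HL} give recovery guarantees for \eqref{tail} with a given set $T$ under restricted isometry conditions. Amir, Basri and Nadler \cite{ABN} study the associated nonconvex penalty. Khajehnejad, Xu, Avestimehr and Hassibi \cite{KXAH} prove that a two-step reweighted method improves on basis pursuit for Gaussian matrices and suitable amplitude distributions. A different algorithm, message passing with spatially coupled matrices, approaches $s=m$ when $N$ is proportional to $m$ \cite{DJM}.

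For $t=1$ the best possible reach is known from polytope theory. Recovered sign patterns correspond to faces of the image of the $\ell_1$ ball \cite{D}, and the upper bound theorem \cite{M} allows $O(N^{\lfloor m/2\rfloor})$ faces. Vandermonde matrices recover nonnegative vectors up to $s\approx m/2$ \cite{DT,F}. We know of no corresponding result for any $t\ge2$.

\subsection*{Theoretical contribution}
Let $R_t(A)$ be the number of sets $S$ of size $s$ such that some vector with support exactly $S$ is recovered in $t$ steps. Put
\[
d=m-s,\qquad \kappa=\lfloor m/2\rfloor+(t-1)\lfloor d/2\rfloor .
\]
For fixed $m,s,t$ and $N\to\infty$, Theorems \ref{reach} and \ref{failure} give
\begin{equation}\label{order}
\max_{A\in\R^{m\times N}}R_t(A)\asymp N^{\min(s,\kappa)}.
\end{equation}
The lower bound is attained by full-spark matrices, with a recovered open cone in each of the planes counted. For example, with $m=s+2$ a fraction of the planes independent of $N$ can be reached in $\lceil s/2\rceil$ steps, and not in fewer. With $m=s+1$, no fixed number of steps improves on the order of basis pursuit.

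The same theorems give a sharp threshold. Fix $t$, and let $m\to\infty$, $N/m\to\infty$ and $s/m\to\rho\in(0,1)$.
\begin{itemize}
\item If $\rho>t/(t+1)$, then $R_t(A)/\binom Ns\to0$ uniformly in $A$. This holds with no assumption on the signs or sizes of the entries of $x$.
\item If $\rho<t/(t+1)$, there are a full-spark $A$ and a positive diagonal $D$ such that $Dx$ is recovered with probability tending to one. Here $x$ has a uniformly random support and independent positive entries with a given density.
\end{itemize}
In the second case one can therefore find $x$ by measuring with $AD$, running the algorithm with $A$, and dividing by $D$. The gains in $D$ decrease very rapidly from block to block. We do not claim recovery for unscaled vectors or for random signs.

The thresholds $\frac12,\frac23,\frac34,\dots$ thus connect the failure bound $m/2$ of \cite{LLM} with its uniqueness bound $m$. Section 2 contains the construction, and Section 3 proves that it cannot be improved. Section 4 shows that the failure theorem of \cite{LLM} extends to complex matrices with exactly one family of exceptions.

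\section{Recovery by Tail Minimization}

A \emph{run} of a finite set $E$ of integers is a maximal subset of consecutive integers. Define
\[
\mu(E)=\sum_{\text{runs } I\text{ of }E}2\lceil |I|/2\rceil .
\]
Let $t\ge2$, and split $\{1,\dots,N\}$ into intervals $J_1,\dots,J_t$, each with at least $m$ elements. Write $S_r=S\cap J_r$ and $S_{<r}=S_1\cup\dots\cup S_{r-1}$.

\begin{definition}
A set $S$ of size $s$ is \emph{admissible} if it contains neither endpoint of $J_1$ and
\[
s\le\mu(S_1)\le m,\qquad 1\le |S_r|\le d/2\quad(2\le r\le t).
\]
\end{definition}

\begin{theorem}\label{main}
There is a finite union $Z$ of hyperplanes in $\R^N$ with the following property. For every compact $\Xi\subset(0,\infty)^N\setminus Z$ there are a full-spark $A\in\R^{m\times N}$ and $\lambda_0>0$ such that the vector
\begin{equation}\label{signal}
x_j=\lambda^r\xi_j\quad(j\in S_r),\qquad x_j=0\quad(j\notin S)
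\end{equation}
is recovered in $t$ steps for all admissible $S$, all $\xi\in\Xi$ and all $0<\lambda\le\lambda_0$.
\end{theorem}

The algorithm will find $S_1,S_2,\dots$ in turn. The idea of decoding successively with decreasing gains is familiar from superposition codes \cite{JB}. The difficulty here is that every $T_i$ must have $s$ elements, so it contains false indices until the end. A false index in a later block could prevent that block from being found. We will force all false indices to lie in $J_1$.

Accordingly, for an admissible $S$, we say that $T=\emptyset$ has \emph{level} $1$, and that $T$ has \emph{level} $r\in\{2,\dots,t\}$ if
\[
|T|=s\quad\text{and}\quad S_{<r}\subset T\subset J_1\cup S_{<r}.
\]

The columns of our matrix are
\[
a_j=w_j^{-1}(1,\tau_j,\dots,\tau_j^{m-1})^{\top}.
\]
The nodes and weights depend on an integer $W\ge2$ and on numbers $0<\delta\le\eta\le\frac12$:
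\begin{equation}\label{nodes}
\begin{aligned}
&\tau_j=\delta j/N, && w_j=e^{\tau_j} &&(j\in J_1),\\
&\tau_j\in[r,r+\eta], && w_j=W^{r-1} &&(j\in J_r,\ r\ge2).
\end{aligned}
\end{equation}
The nodes outside $J_1$ are taken algebraically independent over $\mathbb Q$. All nodes are distinct, so $A$ has full spark. We choose $W$ and $\eta$ first, then the nodes outside $J_1$, and then $\delta$.

Let $T,E$ be disjoint with $|T\cup E|\le m$. A \emph{certificate} for $(T,E)$ is a polynomial $P$ of degree less than $m$ such that
\[
P(\tau_j)=0\ \text{ on }T,\qquad P(\tau_j)=w_j\ \text{ on }E,\qquad |P(\tau_j)|<w_j\ \text{ elsewhere}.
\]
We need four lemmas. The first is the standard use of a certificate, and it holds for any positive weights.

\begin{lemma}\label{stable}
Suppose that $(T,E)$ has a certificate, and let $U=(T\cup E)^c$. There is a constant $C$ such that, whenever $x$ is positive on $E$ and $z$ solves $(\ell_{1,T})$ with $b=Ax$, we have $\|z-x\|_1\le C\|x_U\|_1$.
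\end{lemma}

\begin{proof}
Put $v=z-x$ and $\theta=\max_{j\in U}|P(\tau_j)|/w_j<1$. Since $Av=0$, we have $\sum_jv_jP(\tau_j)/w_j=0$, and so $\sum_{j\in E}v_j\ge-\theta\|v_U\|_1$. Hence
\[
0\ge\|z_{T^c}\|_1-\|x_{T^c}\|_1\ge\sum_{j\in E}v_j+\|v_U\|_1-2\|x_U\|_1\ge(1-\theta)\|v_U\|_1-2\|x_U\|_1 .
\]
The columns indexed by $T\cup E$ are independent, so $v$ is a fixed linear function of $v_U$. The bound follows.
\end{proof}

The second lemma uses one-sided Hermite interpolation, as in the classical error formula for Gaussian quadrature.

\begin{lemma}\label{cert}
There are $W$ and $\eta$, depending only on $m$ and $t$, such that $(T,S_r)$ has a certificate whenever $S$ is admissible and $T$ has level $r$.
\end{lemma}

\begin{proof}
Recall that if $H$ is the polynomial of degree less than $n$ interpolating a smooth function $f$ at $\zeta_1,\dots,\zeta_n$, with repetitions allowed, then
\begin{equation}\label{error}
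f(\tau)-H(\tau)=\frac{f^{(n)}(\zeta)}{n!}\prod_{i=1}^n(\tau-\zeta_i)
\end{equation}
for some $\zeta$ in the convex hull of $\tau,\zeta_1,\dots,\zeta_n$.

For $r=1$, let $P_1$ interpolate $e^\tau$ at the nodes of $S_1$, with one node doubled in each run of odd length. Its degree is less than $\mu(S_1)\le m$. Each run contributes an even number of factors to \eqref{error}, so $P_1(\tau_j)<e^{\tau_j}$ for $j\in J_1\setminus S_1$.

For $r\ge2$, put $Q(\tau)=\prod_{j\in T}(\tau-\tau_j)$. Its roots lie in $[0,r-\frac12]$. To their right, every derivative of $1/Q$ of even order is positive, by the Leibniz rule. Let $H$ interpolate $1/Q$ at the nodes of $S_r$, each doubled, and put $P_r=QH$. Then $\deg P_r<s+2|S_r|\le m$. Moreover $P_r(\tau_j)=0$ on $T$, $P_r(\tau_j)=1$ on $S_r$, and $P_r(\tau_j)<1$ on $J_r\setminus S_r$ by \eqref{error}.

The derivatives of order at most $m$ of $e^\tau$ on $[0,\frac12]$, and of $1/Q$ on $[r,r+\frac12]$, are bounded in terms of $m$. Newton's interpolation formula therefore gives $K=K(m,t)\ge1$ with
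\[
|P_r|\le K,\quad |P_r'|\le K\quad\text{on }[0,t+1]\qquad(1\le r\le t),
\]
for all choices of $\eta$, the nodes, $S$ and $T$. Choose an integer $W>K$ and put $\eta=1/(2KW^t)$.

We check that $W^{r-1}P_r$ is a certificate. On $J_r$ it remains to bound it from below, and there $P_r(\tau_j)\ge1-K\eta>0$. On a later block, $|W^{r-1}P_r(\tau_j)|\le KW^{r-1}<w_j$. Every earlier block meets $T$, so each of its nodes is within $\eta$ of a root of $P_r$. There $|W^{r-1}P_r(\tau_j)|\le W^{r-1}K\eta<1\le w_j$.
\end{proof}

Now fix $W$, $\eta$ and the nodes outside $J_1$. The next lemma will show that the first step uses at least $s$ columns of $J_1$.

\begin{lemma}\label{first}
The following holds for all sufficiently small $\delta$. Let $S$ be admissible, and let $P$ have degree less than $m$, with $|P(\tau_j)|\le w_j$ for all $j$ and $P(\tau_j)=w_j$ on $S_1$. Then $|P(\tau_j)|=w_j$ for at most $d$ indices outside $J_1$.
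\end{lemma}

\begin{proof}
Suppose there are counterexamples $P^\delta$ along a sequence $\delta\to0$. They are bounded at $m$ fixed nodes of $J_2$. Passing to a subsequence, we may assume that $P^\delta\to P$, that $S$ is fixed, and that $P(\tau_j)=\sigma_jw_j$ on a set $G$ of $d+1$ indices outside $J_1$, where $\sigma_j=\pm1$.

With $P_1$ as in the previous proof, consider
\[
f_\delta(\tau)=e^\tau-(1-\delta)P^\delta(\tau)-\delta P_1(\tau).
\]
This function vanishes at the nodes of $S_1$ and is positive at the other nodes of $J_1$. Between the two nodes that flank a run of $S_1$, it has an even number of zeros, counted with multiplicity. It therefore has at least $\mu(S_1)\ge s$ zeros in $[0,\delta]$. By Rolle's theorem, $f_\delta^{(i)}$ has a zero in $[0,\delta]$ for each $i<s$. The polynomials $P_1$ are uniformly bounded, so in the limit $P^{(i)}(0)=1$ for $i<s$.

Thus $P=F+\tau^sH$, where $F(\tau)=\sum_{i<s}\tau^i/i!$ and $\deg H<d$. The divided difference of $H$ on the nodes of $G$ vanishes:
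\[
\sum_{j\in G}\frac{\sigma_jw_j-F(\tau_j)}{\tau_j^s\prod_{i\in G\setminus\{j\}}(\tau_j-\tau_i)}=0 .
\]
The left side is a rational function of these nodes with rational coefficients. It is not identically zero, because $w_j>1=F(0)$ gives it a pole along $\tau_j=0$. This contradicts algebraic independence.
\end{proof}

The last lemma will show that the errors in $J_1$ are larger than the errors elsewhere. For a set $B$ of size $m$, let $L_j$, $j\in B$, be the Lagrange basis polynomials of its nodes. Then
\begin{equation}\label{lagrange}
a_l=\sum_{j\in B}\frac{w_j}{w_l}L_j(\tau_l)\,a_j\qquad(1\le l\le N).
\end{equation}

\begin{lemma}\label{amplify}
There is a finite union $Z$ of hyperplanes, independent of $\delta$, with the following property. Let $\Xi\subset(0,\infty)^N\setminus Z$ be compact, let $\Gamma=\max_{\xi\in\Xi}\|\xi\|_\infty$, and let $\delta$ be sufficiently small. Suppose that $|B|=m$, $|B\cap J_1|\ge2$, $q\ge2$, $\emptyset\ne E\subset J_q\setminus B$ and $\xi\in\Xi$. Then the numbers
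\[
h_j=\sum_{l\in E}\xi_l\frac{w_j}{w_l}L_j(\tau_l)\qquad(j\in B)
\]
satisfy
\begin{equation}\label{gap}
\min_{j\in B\cap J_1}|h_j|>\Gamma+\max_{j\in B\setminus J_1}|h_j|,
\end{equation}
where an empty maximum is $0$.
\end{lemma}

\begin{proof}
Put $n=|B\cap J_1|$ and
\[
\Lambda_{B,E}(\xi)=\sum_{l\in E}\xi_l\,\tau_l^{\,n-1}\prod_{i\in B\setminus J_1}(\tau_l-\tau_i).
\]
This linear form is nonzero and does not depend on $\delta$. Let $Z$ be the union of the kernels of all these forms.

Let $\delta\to0$. For $j\in B\setminus J_1$, the number $h_j$ stays bounded, uniformly on $\Xi$. For $j\in B\cap J_1$ we have
\[
h_j=\frac{w_j}{W^{q-1}}\cdot\frac{\sum_{l\in E}\xi_l\prod_{i\in B\setminus\{j\}}(\tau_l-\tau_i)}{\prod_{i\in B\setminus\{j\}}(\tau_j-\tau_i)} .
\]
In the second fraction, the numerator tends uniformly to $\Lambda_{B,E}(\xi)$, which is bounded away from zero on $\Xi$. The denominator tends to zero because $n\ge2$. Hence $|h_j|\to\infty$ uniformly. There are finitely many pairs $(B,E)$, so the lemma follows.
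\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $\delta$ so that Lemmas \ref{first} and \ref{amplify} apply. The conclusions of Lemmas \ref{cert}--\ref{amplify} survive a small change of the weights. Indeed, a certificate can be corrected by interpolation at no more than $m$ nodes. A limit of counterexamples to Lemma \ref{first} is again a counterexample. Finally, \eqref{gap} is a strict inequality on a compact set.

We make such a change so that
\begin{itemize}
\item[($*$)] no polynomial of degree less than $m$ takes values $\sigma_jw_j$ at $m+1$ nodes, with $\sigma_j\in\{0,\pm1\}$ not all zero.
\end{itemize}
This is possible because a failure of ($*$) makes a divided difference vanish, which puts $w$ on one of finitely many hyperplanes. The matrix is now fixed. The constants below depend only on $A$ and $\Xi$, and $\lambda$ is small in terms of them.

Let $x$ be given by \eqref{signal}, let $T$ have level $r$, and let $z$ solve $(\ell_{1,T})$. We claim that \emph{either $z=x$, or every set indexing $s$ largest entries of $z$ has level $q$ for some $r<q\le t$.}

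The dual linear program maximizes $\sum_jx_jP(\tau_j)/w_j$ over the polytope of polynomials of degree less than $m$ with $P(\tau_j)=0$ on $T$ and $|P(\tau_j)|\le w_j$ elsewhere. Take an optimal vertex $P$, and put
\[
B=T\cup\{j:|P(\tau_j)|=w_j\}.
\]
A vertex has at least $m$ active constraints, so $|B|=m$ by ($*$). By complementary slackness, $z$ is supported in $B$, and $P(\tau_j)=w_j$ whenever $j\notin T$ and $z_j>0$.

Lemmas \ref{stable} and \ref{cert} give $\|z-x\|_1=O(\lambda^{r+1})$. Hence $z$ is positive on $S_r$, and $B$ contains $S_1,\dots,S_r$. If $S\subset B$, then $z=x$ by full spark. Otherwise let $q>r$ be the first index with $S_q\not\subset B$. We have
\begin{equation}\label{enough}
|B\cap(J_1\cup S_{<q})|\ge s,\qquad |B\cap J_1|\ge2 .
\end{equation}
For $r=1$, this holds because Lemma \ref{first} gives $|B\cap J_1|\ge m-d=s\ge2$. For $r\ge2$, the first inequality follows from $T\subset B$. The second holds because $T$ contains the nonempty set $S_1$ and, since $|S_{<r}|<s$, also an element of $J_1\setminus S$.

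Take $E=S_q\setminus B$ in Lemma \ref{amplify}. By \eqref{lagrange},
\[
z_j=x_j+\lambda^qh_j+O(\lambda^{q+1})\qquad(j\in B).
\]
The indices of $B$ fall into three groups.
\begin{enumerate}
\item On $S_{<q}$ we have $|z_j|\ge c\lambda^{q-1}$ for a constant $c>0$.
\item On $(B\cap J_1)\setminus S$ we have $|z_j|=\lambda^q|h_j|+O(\lambda^{q+1})$.
\item The other indices of $B$ lie outside $J_1$, and they satisfy $|z_j|\le\lambda^q(\Gamma+|h_j|)+O(\lambda^{q+1})$.
\end{enumerate}
For small $\lambda$, the entries of the first group are larger in absolute value than all others. By \eqref{gap}, those of the second group are nonzero and larger than those of the third. The first group has fewer than $s$ elements, and by \eqref{enough} the first two together have at least $s$. A set indexing $s$ largest entries therefore contains $S_{<q}$ and lies in $J_1\cup S_{<q}$. This proves the claim.

The algorithm starts at level $1$, and the level can rise at most $t-1$ times. Thus $x^i=x$ for some $i\le t$. From then on $T_i=S$, and every later iterate equals $x$ by full spark.
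\end{proof}

It remains to count admissible sets.

\begin{theorem}\label{reach}
Fix $t\ge1$.
\begin{enumerate}
\item[(a)] Fix $1\le s<m$. There is $c>0$ such that, for all large $N$, some full-spark $A\in\R^{m\times N}$ has at least $cN^{\min(s,\kappa)}$ coordinate planes of dimension $s$ in which a nonempty open cone is recovered in $t$ steps.
\item[(b)] Let $m\to\infty$, $N/m\to\infty$ and $s/m\to\rho$ with $0<\rho<t/(t+1)$. Let $x$ have a uniformly random support of size $s$, and independent nonzero entries with a given density on $(0,\infty)$. There are deterministic full-spark matrices $A$ and positive diagonal matrices $D$, with at most $t$ distinct diagonal values, such that $Dx$ is recovered in $t$ steps with probability tending to one.
\end{enumerate}
\end{theorem}

\begin{proof}
First consider \eqref{nodes} with the single block $J_1=\{1,\dots,N\}$. The polynomial $P_1$ from Lemma \ref{cert} is a certificate for $(\emptyset,S)$ whenever $S\neq\emptyset$ and $\mu(S)\le m$. By Lemma \ref{stable}, every positive vector on such a support is recovered in one step.

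(a) Put $p=\lfloor m/2\rfloor$ and $k=\lfloor d/2\rfloor$, so that $s\le2p\le m$. If $s\le p$ or $(t-1)k=0$, use the single block. Take the supports that consist of $\min(s,p)$ runs, each of length one or two. Their number has order $N^{\min(s,p)}=N^{\min(s,\kappa)}$.

Otherwise put $n=\min(s-p,(t-1)k)$, and use $1+\lceil n/k\rceil\le t$ blocks of nearly equal size. Place $n$ indices outside $J_1$, with between $1$ and $k$ in each block. Since $p\le s-n\le2p$, we can arrange the other $s-n$ indices in $p$ runs of length one or two inside $J_1$, avoiding its endpoints. Then $\mu(S_1)=2p$, so $S$ is admissible. The number of these sets has order $N^{p+n}=N^{\min(s,\kappa)}$. Apply Theorem \ref{main} with $\Xi$ a small closed ball. Recovery is invariant under scaling, so we obtain open cones.

(b) For $t=1$ use the single block, since $\mu(S)\le2s\le m$ eventually. For $t\ge2$, choose $\alpha\in(\frac12,1)$ with
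\[
2\alpha\rho<1,\qquad 2(1-\alpha)\rho<(t-1)(1-\rho).
\]
Because $\rho<t/(t+1)$, any $\alpha$ slightly below $\min(1,1/(2\rho))$ will do. Let $|J_1|=\lfloor\alpha N\rfloor$, and let the other blocks have nearly equal size. In probability,
\[
\frac{|S_1|}{s}\to\alpha,\qquad \frac{|S_r|}{s}\to\frac{1-\alpha}{t-1}\quad(r\ge2).
\]
The expected number of adjacent pairs in $S$ is at most $s^2/N=o(s)$, so $\mu(S_1)/s\to2\alpha\in(1,1/\rho)$ in probability. An endpoint of $J_1$ lies in $S$ with probability at most $2s/N\to0$. Hence $S$ is admissible with probability tending to one.

Regard $x$ as the restriction to $S$ of a vector $\xi$ with $N$ independent entries. Since $Z$ is a null set, there is a compact $\Xi\subset(0,\infty)^N\setminus Z$ that contains $\xi$ with probability at least $1-1/m$. Apply Theorem \ref{main}, and put $D_{jj}=\lambda_0^r$ for $j\in J_r$.
\end{proof}

\begin{remark}
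The numbers $\delta$ and $\lambda_0$ depend on $N$, and the matrix is badly conditioned. The construction shows what the algorithm can do with exact data. It gives no useful guarantee in the presence of noise.
\end{remark}

\section{Failure of Tail Minimization}

We now show that no matrix reaches more supports, up to the constant in \eqref{order}. The reason is that every step after the first is basis pursuit in a space of dimension at most $d$.

\begin{theorem}\label{failure}
Let $1\le s<m<N$ and $t\ge1$. Every $A\in\R^{m\times N}$ satisfies
\begin{equation}\label{count}
R_t(A)\le 2^t\binom ms^{t}\binom{2N}{\lfloor m/2\rfloor}\binom{2N}{\lfloor d/2\rfloor}^{t-1}
\le 8^{mt}\Big(\frac mN\Big)^{s-\kappa}\binom Ns .
\end{equation}
In particular, if $t$ is fixed, $m\to\infty$, $N/m\to\infty$ and $s/m\to\rho>t/(t+1)$, then $R_t(A)/\binom Ns\to0$ uniformly in $A$, faster than any exponential in $m$.
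\end{theorem}

We use the upper bound theorem of McMullen \cite{M}, in Stanley's form for spheres \cite{St}. It says that a triangulated $(n-1)$-sphere has no more facets than the cyclic $n$-polytope with the same number of vertices. With at most $2N$ vertices and $n\le N$, this is at most $2\binom{2N}{\lfloor n/2\rfloor}$ facets.

\begin{lemma}\label{bases}
Let at most $N$ vectors $v_j$ span a real space $V$ of dimension at most $n\le N$. There is a family of at most $2\binom{2N}{\lfloor n/2\rfloor}$ index sets, each indexing independent vectors, such that for every $b\in V$ the problem $\min\{\|z\|_1:\sum_jz_jv_j=b\}$ has a solution supported in a member of the family.
\end{lemma}

\begin{proof}
The case $V=\{0\}$ is trivial. Otherwise, triangulate the boundary of the polytope $\operatorname{conv}\{\pm v_j\}$ without new vertices. The upper bound theorem bounds the number of maximal simplices. Each lies in a hyperplane that misses the origin, so its vertices are linearly independent. Label every vertex by one signed index, and take the index sets of the maximal simplices.

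For $b\ne0$, the optimal value is the number $\beta>0$ for which $b/\beta$ lies on the boundary. Writing $b/\beta$ as a convex combination of the vertices of a simplex gives the required solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{failure}]
Let $T$ be empty, or let it index $s$ independent columns. The problem $(\ell_{1,T})$ is basis pursuit for the images of the other columns in
\[
\operatorname{range}(A)/\operatorname{span}\{a_j:j\in T\},
\]
after which $z_T$ is determined. This space has dimension at most $m-|T|$. Fix a family $\mathcal B_T$ for it by Lemma \ref{bases}. For every $B\in\mathcal B_T$, the set $T\cup B$ indexes independent columns, and so has at most $m$ elements.

Suppose that $x$ has support $S$ of size $s$ and is recovered in $t$ steps. Run the algorithm, choosing at step $i$ a solution supported in $T_{i-1}\cup B_i$ with $B_i\in\mathcal B_{T_{i-1}}$. This solution has at least $s$ nonzero entries. Otherwise its tail would be zero, and we could keep it at all later steps and end with $x^t\ne x$. Hence $T_i\subset T_{i-1}\cup B_i$. In particular $T_i$ indexes independent columns, and we can continue. At the end $T_t=S$.

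There are at most $2\binom{2N}{\lfloor m/2\rfloor}\binom ms$ possibilities for $T_1$. For $i\ge2$ and given $T_{i-1}$, there are at most $2\binom{2N}{\lfloor d/2\rfloor}\binom ms$ possibilities for $T_i$. This proves the first inequality in \eqref{count}.

For the second, note that $2\binom ms\le2^m$ and $\binom Ns\ge(N/m)^s$, and that for $k\le m/2$,
\[
\binom{2N}{k}\le\Big(\frac{2N}m\Big)^k\frac{m^k}{k!}\le(\sqrt2\,e)^m\Big(\frac Nm\Big)^k .
\]
The inequality follows since $2\sqrt2\,e<8$. The last assertion follows from $s-\kappa\ge\frac12\big((t+1)s-tm\big)$.
\end{proof}

Together with Theorem \ref{reach}(a) and the trivial bound $R_t(A)\le\binom Ns$, this proves \eqref{order}.

\begin{remark}
The proof allows $T_i$ to be any $s$ indices in the support of $x^i$. No better rule for selecting them can therefore raise the threshold, even a rule that knows $x$. The bound is informative when $N/m$ is large in terms of $t$, so it does not conflict with the experiments of \cite{LLM} on $64\times128$ matrices.
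\end{remark}

\section{Failure of Complex Basis Pursuit}

The closing remark of \cite{LLM} leaves open whether basis pursuit over $\C$ must also fail on a set of infinite measure when $m/2<s<m$. It must, except for one family of matrices.

\begin{theorem}\label{complex}
Let $m/2<s<m<N$ and $A\in\C^{m\times N}$. If $m=2s-1$, $N=2s$, and $\ker A$ is spanned by a vector whose entries all have modulus one, then basis pursuit recovers almost every vector of every $s$-sparse plane. In every other case it fails on a nonempty open cone in some $s$-sparse plane.
\end{theorem}

\begin{proof}
In the first case, let $v$ be that kernel vector, and let $x$ have support $S$ of size $s$. Put $u_j=v_j\overline{x_j}/|x_j|$ for $j\in S$. For $c\in\C$,
\[
\|x+cv\|_1\ge\|x\|_1+\operatorname{Re}\Big(c\sum_{j\in S}u_j\Big)+s|c| .
\]
Thus $x$ is the unique solution unless all the $u_j$ are equal. Since $s<m=2s-1$, we have $s\ge2$, and the exceptions form a null set.

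Conversely, suppose that basis pursuit fails on no such open cone. If $v\in\ker A$, $|S|=s$ and $\|v_S\|_1>\|v_{S^c}\|_1$, then $\|x-v\|_1<\|x\|_1$ for all $x\in\C^S$ near $v_S$. Basis pursuit would fail on these vectors and on their positive multiples. Hence $\|v_S\|_1\le\|v_{S^c}\|_1$ always. Taking for $S$ the $s$ largest entries, we see that a nonzero kernel vector has at least $2s$ nonzero entries. If it has exactly $2s$, they have equal moduli.

Any $m+1$ columns are dependent, so $m<2s\le m+1$. Thus $m=2s-1\ge3$. Suppose that $N\ge m+2$. There are then kernel vectors $v,v'$ with supports $\{1,\dots,m,m+1\}$ and $\{1,\dots,m,m+2\}$, whose nonzero entries have modulus one. Put $\omega_i=v_i/v_i'$ for $i\le m$. The kernel vector $v-\omega_iv'$ has at most $2s$ nonzero entries, and its entry at $m+1$ has modulus one. Therefore $|\omega_j-\omega_i|=1$ for all distinct $i,j\le m$. But the unit circle contains no equilateral triangle of side one.

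So $N=2s$, and every nonzero kernel vector has full support and entries of equal modulus. In particular, the kernel has dimension one.
\end{proof}

\begin{remark}
Theorem \ref{failure}, in contrast, does not extend to $\C$. Take the Vandermonde matrix with distinct nodes $\zeta_j$ on the unit circle, and any $S$ of size $s<m$. For small $\varepsilon>0$, the Fej\'er--Riesz theorem gives a polynomial $P$ of degree at most $s$ with $|P(\zeta)|^2=1-\varepsilon\prod_{j\in S}|\zeta-\zeta_j|^2$ on the circle. It is a strict dual certificate for the vector with entries $\overline{P(\zeta_j)}$ on $S$. So over $\C$ a single step reaches every support.
\end{remark}

\end{document}
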